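\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm, tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Batch code lower bounds for any number of buckets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A batch code stores $n$ information symbols as $N$ codeword symbols spread over $m$ buckets, so that any $k$ information symbols can be decoded after reading at most $t$ symbols from each bucket. Li and Wootters proved that systematic linear batch codes need redundancy $\Omega(\sqrt{Nk})$ in the \emph{primitive multiset} case, where each bucket holds one symbol and the requests must be served disjointly. We remove both the primitive and the multiset restrictions, and obtain a bound that grows with the size of the buckets: every systematic linear batch code with $k\ge 3t$ and $n\ge 6tm$ has redundancy $\Omega\big(N\,(k/(tm))^{t/(t+1)}\big)$. For systematic linear multiset codes with $k\ge3$ this gives $\Omega(N\sqrt{k/m})$ for all $n$, which is the Li--Wootters bound multiplied by $\sqrt{N/m}$. The bound still holds if buckets may return linear combinations of their contents. In that model we show that it is tight up to a factor $O(\log^2 m)$ for all $k$ up to order $tm/\log^2 m$, when $n$ may be exponential in $m$. The lower bound comes from counting independent minors in an exterior power of the dual code.
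\end{abstract}

\section{Introduction}

This paper concerns the storage overhead of \emph{batch codes}. We show that the number of buckets, rather than the length of the code, governs how small this overhead can be for systematic linear codes.

Ishai, Kushilevitz, Ostrovsky and Sahai \cite{IKOS04} defined batch codes in order to balance the load on servers and to amortize private information retrieval. A database of $n$ symbols is encoded into $N$ symbols, which are divided among $m$ servers, or \emph{buckets}. Any $k$ database symbols should be recoverable by reading only a few symbols from each bucket. The cost is the \emph{redundancy} $N-n$. In storage applications each server holds many symbols, so $m$ is far smaller than $N$. We work with the following definition, in which $\F$ is an arbitrary field.

\begin{definition}\label{def:batch}
Let $C:\F^n\to\F^N$ be a linear map, and let $[N]$ be partitioned into (possibly empty) buckets $B_1,\dots,B_m$. We call $C$ a \emph{linear $(n,N,k,m,t)$-batch code} if, for every set $I\subseteq[n]$ with $|I|\le k$, there is a set $Q\subseteq[N]$ with at most $t$ elements in each bucket such that $C(x)|_Q$ determines $x|_I$.

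We call $C$ a linear $(n,N,k,m,t)$-batch code \emph{with linear responses} if, for every such $I$, one can choose at most $t$ linear functions of the contents of each bucket whose values together determine $x|_I$. The code is \emph{systematic} if $C(x)_i=x_i$ for all $i\in[n]$.
\end{definition}

Reading a symbol is a special case of a linear response, so the second requirement is the weaker one. In both, the requests are distinct and are decoded jointly: one response may help with many of them.

\begin{remark}[Multiset and primitive codes]\label{rem:multiset}
We call $C$ a \emph{multiset $k$-batch code with $m$ buckets} if for all $i_1,\dots,i_k\in[n]$, not necessarily distinct, there are pairwise disjoint sets of buckets $T_1,\dots,T_k$ such that the contents of the buckets in $T_j$ determine $x_{i_j}$. We do not limit how much of a bucket is read, so this covers both the multiset batch codes of \cite{IKOS04} and the batch array codes of \cite{KWZ24}. Such a code is \emph{primitive} if every bucket holds a single symbol, so that $m=N$.
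\end{remark}

Li and Wootters \cite{LW21} showed that systematic linear primitive multiset $k$-batch codes with $k\ge3$ have redundancy $\Omega(\sqrt{Nk})$. One can apply their theorem to any multiset code by splitting its buckets into single symbols. However, the resulting bound $\Omega(\sqrt{k/N})$ on the relative redundancy $(N-n)/N$ tends to zero as the database grows on a fixed set of servers. For large databases, the best bounds on the relative redundancy that we know of are of order $k/m$, up to a factor $\log k$; see Section~\ref{ssec:related}. The theorem of \cite{LW21} also does not apply to the codes of Definition~\ref{def:batch}, which offer neither repeated requests nor disjoint recovery sets. Our main theorem addresses both points.

\begin{theorem}\label{thm:main}
Let $t\ge1$, $k\ge 3t$ and $n\ge 6tm$. Every systematic linear $(n,N,k,m,t)$-batch code, even with linear responses, satisfies
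\[
N-n\;\ge\;\frac{N}{300}\left(\frac{k}{tm}\right)^{t/(t+1)}.
\]
\end{theorem}

For multiset codes, no condition on $n$ is needed.

\begin{corollary}\label{cor:multiset}
For $k\ge3$, every systematic linear multiset $k$-batch code of length $N$ with $m$ buckets has redundancy at least
\[
\frac{N}{300}\sqrt{\frac km}\;=\;\frac{1}{300}\sqrt{\frac Nm}\cdot\sqrt{Nk}.
\]
\end{corollary}

The case $m=N$ is the theorem of \cite{LW21}. In that case we recover their bound, with a smaller constant, and do not improve it. For $m<N$ we gain a factor of order $\sqrt{N/m}$. Put another way, such a code needs $\Omega(k/\varepsilon^2)$ buckets to reach rate $1-\varepsilon$, no matter how large the buckets are. By viewing a symbol of $\F^\ell$ as a bucket, the corollary also extends the theorem of \cite{LW21} to systematic primitive codes over the alphabet $\F^\ell$ that are only $\F$-linear.

Our second theorem shows that the exponent $t/(t+1)$ is the right one. Logarithms are to base $2$.

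\begin{theorem}\label{thm:upper}
Over every field, the following hold.
\begin{enumerate}
\item[(a)] If $t\le k\le tm/(8\log(16m))^2$, then for infinitely many $n$ there is a systematic linear $(n,N,k,m,t)$-batch code with linear responses such that
\[
N-n\;\le\;16\,n\left(\frac{k}{tm}\right)^{t/(t+1)}\log^2(16m).
\]
For $t=1$ this code is also a multiset $k$-batch code in the sense of Remark~\ref{rem:multiset}.
\item[(b)] If $k$ and $t$ are fixed and $m$ is large enough, then for infinitely many $n$ there is a systematic linear $(n,N,k,m,t)$-batch code, with no computation by the buckets, such that $N-n=O_{k,t}\big(n\,m^{-t/(t+1)}\log m\big)$.
\end{enumerate}
\end{theorem}

Like \cite{LW21}, we assume throughout that the code is linear and systematic. Some conditions on $n$ and $k$ are unavoidable in Theorem~\ref{thm:main}. If $n\le tm$, the uncoded database is already a batch code, and if $k=2$ and $t=1$, one parity bucket gives relative redundancy $1/m$. For growing $k$, our matching construction uses linear responses, and the smallest $n$ it gives can be as large as $2^{O(m\log m)}$. We do not claim tightness for growing $k$ without these allowances.

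\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=7,yscale=4]
\draw[->] (0,-1.1) -- (1.05,-1.1) node[right] {$\log_m k$};
\draw[->] (0,-1.1) -- (0,0.08) node[above] {$\log_m\frac{N-n}{N}$};
\draw[dotted] (0,0) -- (1,0) -- (1,-1.1);
\node[left] at (0,0) {$0$};
\node[left] at (0,-0.5) {$-\frac12$};
\node[left] at (0,-1) {$-1$};
\node[below] at (0,-1.1) {$0$};
\node[below] at (1,-1.1) {$1$};
\draw[red] (0,-1) -- (1,0);
\draw[red,very thick] (0,-0.5) -- (1,0);
\node at (0.27,-0.22) {\footnotesize Corollary~\ref{cor:multiset}};
\node at (0.62,-0.62) {\footnotesize Earlier bounds};
\end{tikzpicture}
\caption{Lower bounds on the relative redundancy of systematic linear multiset $k$-batch codes with $m$ buckets, as $n\to\infty$. By Theorem~\ref{thm:upper}(a), the thick line is the true exponent for the codes of Remark~\ref{rem:multiset} when $k=m^{\gamma}$ with $0<\gamma<1$.}
\label{fig:main}
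\end{figure}

\subsection{Related work}\label{ssec:related}

\paragraph{Prior lower bounds for batch codes.}
The earlier bounds closest to ours are listed below. Figure~\ref{fig:main} compares them with Corollary~\ref{cor:multiset} for large databases.
\begin{itemize}
\item $N-n=\Omega(\sqrt N)$ for primitive multiset codes with $k\ge3$ that are linear and either binary \cite{RV16} or systematic \cite{Woo16}.
\item $N-n=\Omega(\sqrt{Nk})$ for systematic linear primitive multiset codes \cite{LW21}. Alrabiah and Guruswami \cite{AG21} reproved this with polynomials in place of tensors, and Kong and Elishco \cite{KE23} adapted it to batches with few distinct symbols.
\item $N-n\ge N(k-1)/m$ for multiset codes with $m$ buckets, because any $m-k+1$ buckets determine the message. See \cite{IKOS04,KWZ24} for information-theoretic bounds of this type.
\item $N-n=\Omega(N(k\log k)/m)$ for multiset codes with $k\log k\le m$, by the random erasure argument of Katz and Trevisan \cite{KT00}.
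\end{itemize}
The last two bounds need neither linearity nor a systematic encoding. For systematic linear codes, Corollary~\ref{cor:multiset} is asymptotically stronger than all four once $m=o(N)$ and $k\log^2k=o(m)$.

We take from \cite{LW21} the idea of multiplying together the $\Theta(k)$ dual codewords supplied by one batch and counting independent products. In \cite{LW21,AG21}, unwanted terms vanish because the recovery sets are disjoint. In our proof they vanish because each bucket contributes a space of rank at most $t$. We also obtain independent products from \emph{subsets} of a bucket rather than from single symbols, and this is the source of the extra factor.

\paragraph{Constructions and other notions of locality.}
Stacking copies of a primitive multiset code gives a batch code with the same rate and the same number of buckets; this is the gadget lemma of \cite{IKOS04}. In this way the constructions of Vardy and Yaakobi \cite{VY16} already give Theorem~\ref{thm:upper}(b) for $t=1$, and those of Polyanskii and Vorobyev \cite{PV19} give relative redundancy $O(k^{3/2}m^{-1/2}\log m)$ for $k=o(m^{1/3}/\log m)$.

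PIR array codes \cite{FVY15,BE16} only ask that each single symbol have $k$ disjoint recovering sets of buckets. Lemma~\ref{lem:pir} below gives systematic linear PIR array codes with relative redundancy $O((k\log^2k)/m)$ when $k\ge 2$ and $2k\log(4k)\le m$. Hence Corollary~\ref{cor:multiset} does not extend to them.

\subsection{Preliminaries}

\paragraph{Basic notation.}
Write $[N]=\{1,\dots,N\}$, and let $e_1,\dots,e_N$ be the standard basis of $\F^N$. For a subspace $U\le\F^N$ and $P\subseteq[N]$, the space of restrictions of vectors of $U$ to $P$ is denoted $U|_P\le\F^P$. We use the letter $C$ both for a linear encoding and for its image.

\paragraph{Dual codes.}
For $U\le \F^N$, let $U^\perp$ be its orthogonal complement under the standard bilinear form. A systematic code has $\dim C^\perp=N-n$. The next standard fact turns a decoding procedure into a dual codeword.

\begin{lemma}\label{lem:dual}
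Let $C,Z\le\F^N$ and $i\in[N]$. Suppose that, for $c\in C$, the values $\langle z,c\rangle$ with $z\in Z$ determine $c_i$. Then $e_i-z_i\in C^\perp$ for some $z_i\in Z$.
\end{lemma}
\begin{proof}
A codeword $c\in C\cap Z^\perp$ gives the same values as the zero codeword, so $c_i=0$. Therefore $e_i\in(C\cap Z^\perp)^\perp=C^\perp+Z$.
\end{proof}

In particular, if a set $T$ of buckets determines an information symbol of a systematic linear code, then that symbol is a sum of linear responses, one from each bucket of $T$.

\paragraph{Exterior powers.}
For $u_1,\dots,u_D\in\F^N$ and a $D$-element set $J\subseteq[N]$, let $\det_J(u_1,\dots,u_D)$ be the determinant of the matrix with rows $u_1|_J,\dots,u_D|_J$. If $V\le\F^N$ has dimension $r$, then the alternating $D$-linear forms on $V$ form the dual of the exterior power $\bigwedge^DV$, a space of dimension $\binom rD$. We need only the following consequence.

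\begin{lemma}\label{lem:minors}
Let $V\le\F^N$ have dimension $r$, and let $\mathcal G$ be a family of $D$-element subsets of $[N]$. There is a subfamily $\mathcal J\subseteq\mathcal G$ with $|\mathcal J|\le\binom rD$ such that, for all $u_1,\dots,u_D\in V$, if $\det_J(u_1,\dots,u_D)\ne0$ for some $J\in\mathcal G$, then $\det_{J'}(u_1,\dots,u_D)\ne0$ for some $J'\in\mathcal J$.
\end{lemma}
\begin{proof}
Each $\det_J$ is an alternating $D$-linear form on $V$. Let $\mathcal J$ index a maximal linearly independent set among the forms with $J\in\mathcal G$. Every other such form is a linear combination of these, so it vanishes wherever they all do.
\end{proof}

\section{Proof of the main theorem}

\subsection{Sketch of the proof}

Take $t=1$, suppose that every bucket holds $\ell$ information symbols, and let $V=C^\perp$ have dimension $r$. Request two symbols $i,i'$ from one bucket, and pretend for now that both are decoded without any response from that bucket. Lemma~\ref{lem:dual} gives $u,u'\in V$ that restrict to $e_i$ and $e_{i'}$ on this bucket. On any other bucket, $u$ and $u'$ are multiples of the single response of that bucket. So among all pairs of coordinates that share a bucket, $\{i,i'\}$ is the only one on which $u,u'$ have a nonzero minor. These minors are therefore independent forms on $V$. This gives $\binom r2\ge m\binom\ell2$, so $r=\Omega(\ell\sqrt m)$.

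Now request a pair from each of $s=\Theta(k)$ buckets at once. The same reasoning, applied to $2s\times2s$ minors, gives
\[
\binom r{2s}\ge\binom ms\binom\ell2^s,
\]
and hence $r=\Omega(\ell\sqrt{ms})=\Omega(n\sqrt{k/m})$. For general $t$, pairs are replaced by sets of size $t+1$.

In reality the buckets containing the requests also respond, and their responses may enter every one of our dual codewords. To deal with this we request $3t$ symbols from each of these buckets. We then pass to the combinations of dual codewords in which those responses cancel, and enough dimensions survive.

\subsection{Full proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V=C^\perp$ and $r=\dim V=N-n$. At most $tm$ linear functions cannot determine $tm+1$ information symbols. Since $n>tm$, it follows that $k\le tm$. Set
\[
\ell=\Big\lfloor\frac n{2m}\Big\rfloor,\qquad
s=\Big\lfloor\frac k{3t}\Big\rfloor,\qquad
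a=\Big\lceil\frac s2\Big\rceil,\qquad
D=(t+1)a .
\]
Then $\ell\ge3t$ and $1\le s\le m$.

Cut each set $B_b\cap[n]$ into pieces of size $\ell$, leaving fewer than $\ell$ elements over. Fewer than $m\ell\le n/2$ elements are left over in total, so there are at least $m$ pieces. Fix $m$ of them and call them \emph{cells}. The cells are disjoint, and each lies inside one bucket. Different cells may lie in the same bucket.

A \emph{clustered request} is a set $I$ formed by choosing $s$ cells and then $3t$ elements from each of them. We call these $s$ cells the \emph{active} cells of $I$. Note that $|I|\le k$. A \emph{good set} is formed by choosing $a$ cells and then $t+1$ elements from each of them, so it has $D$ elements.

\begin{claim}\label{cl:subspace}
For every clustered request $I$ there is a subspace $U\le V$ such that
\begin{enumerate}
\item[(i)] every vector of $U$ vanishes on $P\setminus I$ for every active cell $P$;
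\item[(ii)] $\dim U|_P\le t$ for every cell $P$ that is not active;
\item[(iii)] $\dim U|_I\ge2ts$.
\end{enumerate}
\end{claim}
\begin{proof}
Fix responses that determine $x|_I$. The responses of bucket $b$ are inner products of the codeword with at most $t$ vectors supported on $B_b$. Let $Z\le\F^N$ be the span of these vectors over all $b$. A cell lies inside one bucket, so $\dim Z|_P\le t$ for every cell $P$.

By Lemma~\ref{lem:dual}, for each $i\in I$ there is $z_i\in Z$ with $e_i-z_i\in V$. Regard $y\in\F^I$ as a vector of $\F^N$ that vanishes outside $I$, and put $z(y)=\sum_{i\in I}y_iz_i$. Then $y-z(y)\in V$. Define
\[
Y=\{y\in\F^I: z(y)|_P=0\text{ for every active cell }P\},\qquad
U=\{y-z(y):y\in Y\}.
\]
Each map $y\mapsto z(y)|_P$ has rank at most $t$, so $\dim Y\ge3ts-ts=2ts$. For $y\in Y$, the vector $y-z(y)$ agrees with $y$ on the active cells, which proves (i) and (iii). On any other cell it agrees with $-z(y)\in Z$, which proves (ii).
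\end{proof}

Apply Lemma~\ref{lem:minors} to $V$ and the family of good sets, and let $\mathcal J$ be the resulting subfamily. It has at most $\binom rD$ members and does not depend on any request.

\begin{claim}\label{cl:cover}
Every clustered request $I$ contains a member of $\mathcal J$.
\end{claim}
\begin{proof}
Take $U$ from Claim~\ref{cl:subspace}. By (iii), there is $J_0\subseteq I$ with $|J_0|=2ts$ and $U|_{J_0}=\F^{J_0}$. Let $g$ be the number of cells containing at least $t+1$ elements of $J_0$. Then $2ts\le3tg+t(s-g)$, so $g\ge s/2$, and thus $g\ge a$. Hence $J_0$ contains a good set $J$. As $U|_J=\F^J$, there are $u_1,\dots,u_D\in U$ with $\det_J(u_1,\dots,u_D)\ne0$.

By the choice of $\mathcal J$, we have $\det_{J'}(u_1,\dots,u_D)\ne0$ for some $J'\in\mathcal J$. Therefore $U|_{J'}=\F^{J'}$. A cell $P$ that meets $J'$ contains $t+1$ of its elements, so $\dim U|_P\ge t+1$, and $P$ is active by (ii). Moreover, $U$ does not vanish identically on any coordinate of $J'$. By (i), this forces $J'\subseteq I$.
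\end{proof}

Choose a clustered request $I$ uniformly at random, and fix a good set $J$. The $a$ cells that meet $J$ are all active with probability at most $(s/m)^a$. Given this, in each of these cells independently, $I$ contains the $t+1$ elements of $J$ with probability at most $(3t/\ell)^{t+1}$. Claim~\ref{cl:cover} and a union bound over $\mathcal J$ now give
\[
1\le\binom rD\Big(\frac sm\Big)^a\Big(\frac{3t}\ell\Big)^D
\le\Big(\frac{3e\,t\,r}{D\ell}\Big)^D\Big(\frac sm\Big)^a .
\]
Taking $D$-th roots and using $D\ge ts/2$, we get
\[
r\ge\frac{s\ell}{6e}\Big(\frac ms\Big)^{1/(t+1)}
=\frac{\ell m}{6e}\Big(\frac sm\Big)^{t/(t+1)}.
\]
Since $n/(2m)\ge3$, we have $\ell m\ge3n/8$. Since $k\ge3t$, we have $s\ge k/(6t)$. Writing $\theta=(k/(tm))^{t/(t+1)}\le1$, we conclude that $r\ge n\theta/(96e)$. Therefore
\[
N\theta=n\theta+r\theta\le(96e+1)\,r\le300\,r. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multiset}]
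We stack copies of the code, as in \cite{IKOS04}. Encode $6m$ independent messages with $C$, and let the new bucket $b$ be the union of the $6m$ copies of the old bucket $b$. After reordering coordinates, this is a systematic linear code with $m$ buckets, at least $6m$ information symbols, and the same rate as $C$.

Given at most $k$ information symbols of the new code, forget which copies they belong to. The resulting multiset is served in $C$ by pairwise disjoint sets of buckets. Each symbol can be decoded within its own copy from its own set of buckets. By Lemma~\ref{lem:dual} this takes at most one linear response per bucket. Now apply Theorem~\ref{thm:main} with $t=1$ and divide by $6m$.
\end{proof}

\section{Proof of the upper bounds}

\subsection{Sketch of the proof}

For part (a), we first build a code in which every information symbol has $K$ disjoint recovering sets of buckets, with relative redundancy about $K/m$. One parity check across $q+1$ buckets lets each of them export one linear function of its data to the other $q$. Exporting every symbol $K$ times would be too expensive. Instead, each bucket arranges its data in an array of dimension about $\log K$ and exports slices of the array and sums over small cubes. This is in the spirit of the cube-based retrieval scheme of \cite{CGKS98}. We then serve requests one at a time, choosing among the $K$ recovering sets with the exponential weights used in online load balancing \cite{AAFPW97}. Part (b) uses parities of random sets, as in the random construction of \cite{PV19}.

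\subsection{Full proof}

\begin{lemma}\label{lem:pir}
Let $K\ge1$ be an integer with $2K\log(4K)\le m$. For infinitely many $n$ there is a systematic linear code with $m$ buckets and redundancy at most $4nK\log^2(4K)/m$, in which every information symbol is determined by each of $K$ pairwise disjoint sets of buckets.
\end{lemma}
\begin{proof}
Let $d$ be the least integer with $2^d>K$, so that $2^d\le2K$ and $d+1\le\log(4K)$. Put $L=(d+1)2^d-1$ and $q=\lfloor(m-1)/L\rfloor$. Then $L\le m-1$, so $q\ge1$. Also $q+1\ge m/L$.

\emph{Arrays and lists.} Let $G=\mathbb Z_2^d$. An \emph{array} is a family $(x_u)_{u\in G^d}$ of information symbols. To an array we attach $L$ lists of linear forms.
\begin{itemize}
\item For $j\in[d]$ and $g\in G$, the list $\Lambda_{j,g}$ consists of the symbols $x_u$ with $u_j=g$.
\item For $\sigma\in G\setminus\{0\}$, the list $\Lambda_{0,\sigma}$ consists of the sums of the array over the cosets of the subgroup $\{0,\sigma\}^d$ of $G^d$.
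\end{itemize}
The total length of the lists is $(d+(2^d-1)/2^d)|G|^d\le(d+1)|G|^d$.

Fix $u\in G^d$ and $\sigma\ne0$. Every point $v\ne u$ of the coset $u+\{0,\sigma\}^d$ has $v_j=u_j+\sigma$ for some $j$. Hence $x_u$ is determined by the lists
\[
\Lambda_{0,\sigma},\ \Lambda_{1,u_1+\sigma},\ \dots,\ \Lambda_{d,u_d+\sigma}.
\]
As $\sigma$ varies, these are $2^d-1\ge K$ pairwise disjoint collections of lists. Number the lists $1,\dots,L$ in a fixed way.

\emph{The code.} For every bucket $b\in[m]$ and every ordered tuple $(R_1,\dots,R_L)$ of pairwise disjoint $q$-element subsets of $[m]\setminus\{b\}$, store a separate array in bucket $b$. Assign the $j$-th list of this array to the pair $(b,R_j)$. The entries of all these arrays are the $n$ information symbols. The lists themselves are not stored.

For each pair $(b,R)$ with $|R|=q$ and $b\notin R$, concatenate the lists assigned to it into a sequence $y(b,R,1),\dots,y(b,R,w)$. The length $w$ is the same for all pairs, because permutations of $[m]$ act transitively on the pairs and preserve the assignment rule. Counting all entries of all lists gives
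\[
w\,(q+1)\binom m{q+1}\le(d+1)n.
\]
For every $(q+1)$-element set $S\subseteq[m]$ and every $h\in[w]$, store the parity
\[
p(S,h)=\sum_{b\in S}y(b,S\setminus\{b\},h)
\]
in two different buckets of $S$. The redundancy is
\[
2w\binom m{q+1}\le\frac{2(d+1)n}{q+1}\le\frac{2(d+1)Ln}{m}\le\frac{4nK\log^2(4K)}m .
\]

\emph{Recovery.} The buckets in $R$ determine $y(b,R,h)$. Indeed, for $S=R\cup\{b\}$, at least one copy of $p(S,h)$ is stored in a bucket of $R$, and every other term of $p(S,h)$ is a function of information symbols stored in a bucket of $R$. So for the array indexed by $b$ and $(R_1,\dots,R_L)$, the buckets in $R_j$ determine the whole $j$-th list. As the $R_j$ are disjoint, the $K$ disjoint collections of lists that determine a symbol give $K$ disjoint sets of buckets that determine it.

The value of $n$ obtained here is at most $m!\,2^{d^2}=2^{O(m\log m)}$. Stacking copies gives every multiple of it.
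\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Let $\theta=(k/(tm))^{t/(t+1)}$ and $K=\lceil3m\theta\rceil$. Since $k\ge t$, we have $m\theta\ge1$, and so $K\le4m\theta$. The upper bound on $k$ gives
\[
\theta\le\sqrt{k/(tm)}\le\frac1{8\log(16m)} .
\]
Hence $2K\log(4K)\le8m\theta\log(16m)\le m$. Lemma~\ref{lem:pir} therefore gives a code with redundancy at most $16n\theta\log^2(16m)$. We show that it serves any sequence of at most $k$ requests.

Handle the requests in order, giving each one of its $K$ recovering sets. The \emph{load} of a bucket is the number of sets chosen so far that contain it. Let $\lambda=1+tK/k$, give a bucket of load $j$ the weight $\lambda^j$, and let $\Psi$ be the total weight of all buckets. For each request, choose a recovering set of least total weight.

The $K$ options are disjoint, so the chosen set has weight at most $\Psi/K$. Choosing it multiplies $\Psi$ by at most $1+(\lambda-1)/K=1+t/k$. Initially $\Psi=m$, so $\Psi\le e^tm$ throughout, and every set has weight at most $e^tm/K$ at the moment it is chosen. On the other hand, $K\ge3m\theta$ gives $K^{t+1}\ge3^{t+1}m(k/t)^t$, and so
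\[
\lambda^t>\Big(\frac{tK}k\Big)^t\ge\frac{3^{t+1}m}K>\frac{e^tm}K .
\]
Thus we never choose a set containing a bucket that already has load $t$, and all final loads are at most $t$. By Lemma~\ref{lem:dual}, each request needs one linear response from each bucket in its set. The argument allows repeated requests, and for $t=1$ the chosen sets are disjoint, which gives the multiset property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Let $n_0=\lfloor m/2\rfloor$, $M=\lceil k(2n_0)^{1/(t+1)}\rceil$ and $H=\lceil k\log n_0\rceil+1$. For $h\in[H]$ and $j\in[k]$, choose independent uniformly random functions $\varphi_{h,j}:[n_0]\to[M]$. Encode $n_0$ information symbols by appending, for each $\varphi_{h,j}$, the sums over its $M$ fibers. This adds $kHM=O_{k,t}(m^{1/(t+1)}\log m)$ parities. For large $m$ there are at most $m$ symbols in all, and we put each in its own bucket.

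Fix $(i_1,\dots,i_k)\in[n_0]^k$. In \emph{trial} $h$, request $j$ reads the parity of the fiber of $\varphi_{h,j}$ that contains $i_j$, together with the other information symbols in that fiber. These determine $x_{i_j}$. No parity is read twice. A given information symbol is read by request $j$ with probability at most $1/M$, independently for different $j$. So the probability that some symbol is read more than $t$ times in the trial is at most $n_0(k/M)^{t+1}\le1/2$.

All $H$ trials fail with probability at most $2^{-H}<n_0^{-k}$. By a union bound, we can fix the functions so that every tuple has a trial in which each bucket is read at most $t$ times. Finally, stack any number of copies of this code and serve each request within its own copy. The result is an $(n,N,k,m,t)$-batch code with $(N-n)/n=kHM/n_0=O_{k,t}(m^{-t/(t+1)}\log m)$.
\end{proof}

\begin{thebibliography}{AAFPW97}

\bibitem[AAFPW97]{AAFPW97}
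J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts.
On-line routing of virtual circuits with applications to load balancing and machine scheduling.
\emph{Journal of the ACM}, 44(3):486--504, 1997.

\bibitem[AG21]{AG21}
O.~Alrabiah and V.~Guruswami.
Revisiting a lower bound on the redundancy of linear batch codes.
ECCC report TR21-145, 2021.

\bibitem[BE16]{BE16}
S.~Blackburn and T.~Etzion.
PIR array codes with optimal virtual server rate.
arXiv:1607.00235, 2016.

\bibitem[CGKS98]{CGKS98}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan.
Private information retrieval.
\emph{Journal of the ACM}, 45(6):965--981, 1998.

\bibitem[FVY15]{FVY15}
A.~Fazeli, A.~Vardy, and E.~Yaakobi.
PIR with low storage overhead: coding instead of replication.
arXiv:1505.06241, 2015.

\bibitem[IKOS04]{IKOS04}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai.
Batch codes and their applications.
In \emph{STOC}, pages 262--271, 2004.

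\bibitem[KE23]{KE23}
X.~Kong and O.~Elishco.
Bounds and constructions for generalized batch codes.
arXiv:2309.06806, 2023.

\bibitem[KT00]{KT00}
J.~Katz and L.~Trevisan.
On the efficiency of local decoding procedures for error-correcting codes.
In \emph{STOC}, pages 80--86, 2000.

\bibitem[KWZ24]{KWZ24}
X.~Kong, C.~Wang, and Y.~Zhang.
Batch array codes.
arXiv:2404.11409, 2024.

\bibitem[LW21]{LW21}
R.~Li and M.~Wootters.
Improved batch code lower bounds.
arXiv:2106.02163, 2021.

\bibitem[PV19]{PV19}
N.~Polyanskii and I.~Vorobyev.
Constructions of batch codes via finite geometry.
In \emph{ISIT}, pages 360--364, 2019.

\bibitem[RV16]{RV16}
S.~Rao and A.~Vardy.
Lower bound on the redundancy of PIR codes.
arXiv:1605.01869, 2016.

\bibitem[VY16]{VY16}
A.~Vardy and E.~Yaakobi.
Constructions of batch codes with near-optimal redundancy.
In \emph{ISIT}, pages 1197--1201, 2016.

\bibitem[Woo16]{Woo16}
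M.~Wootters.
Linear codes with disjoint repair groups.
Unpublished note, 2016.

\end{thebibliography}
\end{document}
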